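\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled, linesnumbered, vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\tO}{\widetilde O}
\newcommand{\tm}{\widetilde m}

\title{Hyperbolic approximation by interpolation on short arcs,\\
and application to numerical multipoint evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Let $f$ be a complex polynomial of degree $d$ with $\|f\|_1\le 2^\tau$. Moroz
  showed that $\tO(d(m+\tau))$ bit operations suffice to approximate $f$ on the
  unit disk, with an error at most $3\|f\|_12^{-m}$, by a piecewise polynomial
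  of degree less than $m$. He deduced the same complexity bound for evaluating
  $f$ at $d$ points of the unit disk with an error less than $\|f\|_12^{-m}$.

  We give a simpler proof of these two results, with the same disks, degrees
  and error bounds. For each ring of disks we compute one discrete Fourier
  transform, and each piece is obtained by interpolating at most $2m$
  consecutive values of this transform. The fast composition of power series,
  on which the original construction rests, is no longer needed. The only
  subroutines of the new construction are multiplication and the evaluation of
  elementary functions.
\end{abstract}

\section{Introduction}

A polynomial of degree $d$ can be evaluated at $d$ points with $\tO(d)$
arithmetic operations \cite{Fid72,BM74}, where $\tO(\cdot)$ hides
polylogarithmic factors. Over the complex numbers, the analyses of this
classical method require about $d$ guard digits, and give a bit complexity
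quadratic in $d$ even when few digits of the result are wanted
\cite{Kir98,Hoe08,KS13}. For points of the unit disk and a constant precision,
van der Hoeven lowered the bound to $\tO(d^{3/2})$ \cite{Hoe08}, and Moroz
reached $\tO(d)$ \cite{Mor21}.

The main theorem of \cite{Mor21} is the fast construction of a data structure,
the hyperbolic approximation. We prove it by a more direct method
(Sections~\ref{sec:introdata} and~\ref{sec:data}) and then derive the bound on
multipoint evaluation (Sections~\ref{sec:introeval} and~\ref{sec:eval}). Moroz
also applies the data structure to root isolation and to condition numbers. We
do not revisit these two applications.

\subsection{The data structure}
\label{sec:introdata}

The next two definitions are due to Moroz \cite{Mor21}. The unit disk is cut
into rings that become thinner toward the unit circle, and each ring is covered
by disks of comparable width.

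\begin{Definition}
  \label{def:covering}
  Let $N$ be a positive integer. Set $r_n=1-2^{-n}$ for $0\le n<N$, and
  $r_N=1$. For $0\le n<N$, set
  \[
    \gamma_n=\tfrac12(r_n+r_{n+1}),\qquad
    \rho_n=\tfrac34(r_{n+1}-r_n),\qquad
    K_n=\begin{cases}4&\text{if } n=0,\\
      \bigl\lceil\frac{3\pi}{\sqrt5}\frac{r_{n+1}}{\rho_n}\bigr\rceil
      &\text{if } n\ge1.\end{cases}
  \]
  The \emph{$N$-hyperbolic covering} consists of the images of the closed unit
  disk under the maps
  \[
    a_{n,k}(X)=(\gamma_n+\rho_nX)\,e^{2\pi ik/K_n},
    \qquad 0\le n<N,\quad 0\le k<K_n.
  \]
\end{Definition}

\begin{Definition}
  \label{def:approximation}
  Let $f$ have degree $d\ge1$ and $\|f\|_1\le2^\tau$, and let $m>1$ be an
  integer. Set $\tm=\min(m-1,d)$ and $N=\lceil\log_2(3ed/\tm)\rceil$. An
  \emph{$m$-hyperbolic approximation} of $f$ attaches to each map $a_{n,k}$ of
  the $N$-hyperbolic covering a polynomial $g_{n,k}$ of degree at most $\tm$,
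  whose coefficients have $O(\tau+m)$ bits, such that
  \[
    \|f\circ a_{n,k}-g_{n,k}\|_1\le3\|f\|_12^{-m}.
  \]
\end{Definition}

Throughout, $\tau\ge1$, and the input numbers are given by binary expansions,
of which we read as many digits as we need. Since the error is relative to
$\|f\|_1$, the leading zeros common to all the coefficients of a very small
polynomial are understood to be stored as one exponent, which is passed on to
the output. Thus we may assume $\|f\|_1\ge1$.

\begin{Theorem}[{\cite[Theorem 1]{Mor21}}]
  \label{thm:data}
  For every polynomial $f$ of degree $d\ge1$ with $\|f\|_1\le2^\tau$ and every
  integer $m>1$, an $m$-hyperbolic approximation of $f$ can be computed in
  $\tO(d(m+\tau))$ bit operations.
\end{Theorem}

The original proof computes the Taylor coefficients of $f\circ a_{n,k}$. For
each ring, it truncates $f$, splits it into $K_n$ polynomials according to the
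exponents modulo $K_n$, composes each of them with $(\gamma_n+\rho_nX)^{K_n}$,
multiplies by powers of $\gamma_n+\rho_nX$, and recombines the results with
$\tm$ Fourier transforms. Its cost is quasi-linear in $m$ thanks to Ritzmann's
theorem on the numerical composition of power series \cite{Rit86}. The
extension to floating-point coefficients by Imbach and Moroz \cite{IM23} keeps
this scheme. An earlier algorithm of Moroz \cite{Mor21a} interpolates $f$ on
the boundary of each disk. It needs a separate transform for each boundary
node, and its cost is quadratic in the precision.\footnote{Comments in the
source file of \cite{Mor21} sketch a variant in which these boundary values are
obtained from the $K_n$ polynomials above by fast multipoint evaluation.}

\paragraph{Main idea of the proof of Theorem~\ref{thm:data}.}
The centers of the $O(d/\tm)$ disks of a ring lie on one circle. A single
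Fourier transform of length $O(d)$ samples $f$ on this circle so densely that
each disk contains $2(\tm+1)$ consecutive sample points close to its center. We
interpolate these samples. Although they lie on a short arc, the interpolant is
accurate on the whole disk, because $f$ is suitably bounded on a larger disk.
Passing from the arc to the disk multiplies the rounding errors by $2^{O(m)}$.
As we want $m$ digits anyway, this changes the working precision only by a
constant factor.

An oversampled Fourier transform followed by local interpolation is a standard
way to sum a Fourier series at irregular real points; see Boyd \cite{Boy92}.
Our observation is that the same samples give the coefficients of an
approximation on a complex disk, at a bit cost quasi-linear in both $d$ and
$m$. We have not tried to optimize the constants.

\subsection{Application to numerical multipoint evaluation}
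\label{sec:introeval}

\begin{Theorem}[{\cite[Theorem 2]{Mor21}}]
  \label{thm:eval}
  Let $f$ have degree $d\ge1$ and $\|f\|_1\le2^\tau$, and let $m$ be a positive
  integer. The values of $f$ at any $d$ points of the closed unit disk can be
  computed with an error less than $\|f\|_12^{-m}$ in $\tO(d(m+\tau))$ bit
  operations.
\end{Theorem}

Ghosh, Harsha, Herdade, Kumar and Saptharishi \cite{GHHKS23} found a different
approach to this problem, which also handles several variables. It goes through
multivariate multipoint evaluation over finite fields, and its bound has an
exponent $1+o(1)$ in place of polylogarithmic factors.

\paragraph{Main idea of the proof of Theorem~\ref{thm:eval}.}
We follow Moroz's deduction. The pieces have degree $O(m)$, so the guard digits
of the classical method are affordable for them. The only change is that we
read the disk containing a point from its polar coordinates, as Moroz's
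implementation does, instead of using range searching.

\section{Preliminaries}

\subsection{Notations}

We write $\|p\|_1$ for the sum of the moduli of the coefficients of a
polynomial $p$, in one or two variables. This norm is submultiplicative, and
$|p(x)|\le\|p\|_1$ for $|x|\le1$. Errors on polynomials are measured in this
norm. Digits are binary digits after the point. The remainder of $p$ in the
division by $P$ is $p\bmod P$.

\subsection{Fast elementary operations}

\begin{Proposition}[{\cite[Theorem 2.2]{Sch82}, \cite{Bre76}}]
  \label{pro:elementary}
  Two polynomials of degree at most $s$, whose coefficients are Gaussian
  integers of $b$ bits, can be multiplied in $\tO(sb)$ bit operations. The
  number $\pi$, and the functions $1/x$, $\sqrt x$, $\sin x$, $\cos x$ and
  $\arctan x$ on a fixed compact interval of their domain, can be computed to
  $b$ digits in $\tO(b)$ bit operations.
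\end{Proposition}

A Fourier transform of any length reduces to one multiplication. We recall the
argument, which is due to Bluestein \cite{Blu70}.

\begin{Proposition}[{\cite[\S3]{Sch82}}]
  \label{pro:fft}
  Let $p=\sum_{\ell=0}^dp_\ell X^\ell$ with $\|p\|_1\le1$, let $L$ and $b$ be
  positive integers, and let $q=e^{2\pi i/L}$. The values $p(q^j)$ for
  $0\le j<L$ can be computed with an error at most $2^{-b}$ in $\tO((d+L)b)$
  bit operations, from $b+O(\log(d+L))$ digits of the $p_\ell$.
\end{Proposition}
\begin{proof}
  Since $\ell j=\binom{\ell+j}2-\binom\ell2-\binom j2$, the number
  $q^{\binom j2}p(q^j)$ is the coefficient of $X^{d+j}$ in the product of
  $\sum_{\ell\le d}p_\ell q^{-\binom\ell2}X^{d-\ell}$ and
  $\sum_{t<d+L}q^{\binom t2}X^t$. Both factors have norm at most $d+L$, so it
  is enough to round them to $b+O(\log(d+L))$ digits.
\end{proof}

We also use the usual bound on the error in a product.

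\begin{Lemma}
  \label{lem:product}
  Consider $s$ elements of $\mathbb C$ or of $\mathbb C[X,T]/(T^2)$, of norm at
  most $B$ with $B\ge1$, each known with an error at most
  $\varepsilon\le1/(2s)$. Multiply them with any bracketing, rounding each
  product with an error at most $\varepsilon$. Then the error on the result is
  at most $4sB^s\varepsilon$.
\end{Lemma}
\begin{proof}
  By induction, a product of $t$ factors has an error at most
  $B^t((1+\varepsilon)^{2t-1}-1)$. Indeed, multiplying two computed products of
  $t$ and $u$ factors gives an error at most
  $B^{t+u}((1+\varepsilon)^{2t+2u-2}-1)$, and rounding adds at most
  $\varepsilon$. Finally,
  $(1+\varepsilon)^{2s}-1\le e^{2s\varepsilon}-1\le4s\varepsilon$.
\end{proof}

\subsection{Fast approximate multipoint evaluation}

The last result we recall is the classical bound, quadratic in the degree. It
is used only for Theorem~\ref{thm:eval}.

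\begin{Proposition}[{\cite[Theorem 9]{KS13}; see also \cite{Kir98,Hoe08}}]
  \label{pro:classical}
  Let $g$ have degree at most $s$ and $\|g\|_1\le2^\nu$, with $s,\nu\ge1$. Its
  values at $s$ points of the closed unit disk can be computed with an error at
  most $2^{-b}$ in $\tO(s(s+\nu+b))$ bit operations, from
  $b+O(\nu+s\log(2s))$ digits of the coefficients and of the points.
\end{Proposition}

\section{Computation of the hyperbolic approximation}
\label{sec:data}

We first estimate $\|f\|_1$ within a factor $2$, in $\tO(d\tau)$ bit
operations, and divide $f$ by a power of two so that
\begin{equation}
  \label{eq:scale}
  1/4\le\|f\|_1\le1.
\end{equation}
Multiplying the output by this power of two adds $O(\tau)$ bits to each number.
It is therefore enough to prove both theorems under \eqref{eq:scale}, with
$\tau=1$. The construction is Algorithm~\ref{alg:data}.

\begin{algorithm}[ht]
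  \DontPrintSemicolon
  \KwInput{A polynomial $f$ of degree $d\ge1$ satisfying \eqref{eq:scale}, and
    an integer $m>1$}
  \KwOutput{An $m$-hyperbolic approximation $(g_{n,k})$ of $f$}
  $\tm\gets\min(m-1,d)$,\quad $N\gets\lceil\log_2(3ed/\tm)\rceil$,\quad
  $M\gets2(\tm+1)$\;
  \For{$n$ from $0$ to $N-1$}{
    $L\gets8K_nM$,\quad $q\gets e^{2\pi i/L}$,\quad
    $z_j\gets(q^j-1)\gamma_n/\rho_n$ for $0\le j<M$\;
    $v_j\gets f(\gamma_nq^j)$ for $0\le j<L$, by one Fourier transform\;
    \For{$k$ from $0$ to $K_n-1$}{
      $h\gets$ the polynomial of degree less than $M$ with
      $h(z_j)=v_{8Mk+j}$ for $0\le j<M$, computed with an error at most
      $2^{-m-2}$\;
      $g_{n,k}\gets h\bmod X^{\tm+1}$\;
    }
  }
  \caption{Hyperbolic approximation by interpolation on arcs}
  \label{alg:data}
\end{algorithm}

\subsection{Properties}

We fix a ring and drop the index $n$ from $\gamma_n$, $\rho_n$ and $K_n$. The
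nodes $z_j$ are chosen so that
\begin{equation}
  \label{eq:samples}
  a_{n,k}(z_j)=\gamma q^{8Mk+j}.
\end{equation}
We check that they are near the origin, but not too near.

\begin{Lemma}
  \label{lem:nodes}
  We have $\sum_nK_n=O(d/\tm)$, and $\frac j{20M}\le|z_j|\le\frac15$ for
  $0\le j<M$.
\end{Lemma}
\begin{proof}
  We claim that $4\gamma/\rho\le K\le10\gamma/\rho$. Since $N\ge4$, for $n=0$
  we have $\gamma=1/4$, $\rho=3/8$ and $K=4$. For $n\ge1$, the claim follows
  from $4<3\pi/\sqrt5<17/4$, from $\gamma\le r_{n+1}\le2\gamma$ and from
  $1\le\frac32\gamma/\rho$. As $\rho\ge\frac382^{-n}$, we get
  $\sum_nK_n=O(2^N)=O(d/\tm)$. Moreover $|z_j|=2(\gamma/\rho)\sin\theta$ with
  $\theta=\pi j/(8KM)$, and $2\theta/\pi\le\sin\theta\le\theta$. Hence
  $j/(20M)\le|z_j|\le\pi/16<1/5$.
\end{proof}

The next lemma is the property for which the covering was designed. It plays
the role of the coefficient bounds in \cite[Lemma 3.1]{Mor21a} and
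\cite[Lemma 2]{Mor21}.

\begin{Lemma}
  \label{lem:growth}
  Let $\varphi=f\circ a_{n,k}$. There is $R\ge2$ such that
  $\|\varphi(RX)\|_1\le(R/2)^m\|f\|_1$.
\end{Lemma}
\begin{proof}
  We have $\|\varphi(RX)\|_1\le\sum_\ell|f_\ell|(\gamma+R\rho)^\ell$. If
  $n<N-1$, then $\gamma+2\rho=1$, and we take $R=2$. If $n=N-1$, then
  $\rho=\frac322^{-N}\le m/(2ed)$. We take $R=2e$, so that
  $(\gamma+R\rho)^\ell\le(1+m/d)^d\le e^m$.
\end{proof}

Both the interpolation error and the truncation error are controlled by the
following form of the classical estimate for the interpolation of an analytic
function.

\begin{Lemma}
  \label{lem:remainder}
  Let $0\le\delta<1\le R$, and let $P$ be monic of degree $s$, with all its
  roots of modulus at most $\delta$. Every polynomial $\varphi$ satisfies
  \[
    \|\varphi-(\varphi\bmod P)\|_1\le
    \Bigl(\frac{1+\delta}{R-\delta}\Bigr)^s\|\varphi(RX)\|_1.
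  \]
\end{Lemma}
\begin{proof}
  Call $\|p(RX)\|_1$ the weight of $p$. For $|z|\le\delta$, the quotient of
  $X^\ell$ by $X-z$ is $\sum_{t<\ell}z^tX^{\ell-1-t}$, of weight at most
  $R^\ell/(R-\delta)$. By linearity, taking the quotient by $X-z$ multiplies
  the weight of any polynomial by at most $1/(R-\delta)$. The quotient $Q$ of
  $\varphi$ by $P$ results from $s$ such steps, so
  $\|Q\|_1\le\|Q(RX)\|_1\le(R-\delta)^{-s}\|\varphi(RX)\|_1$. We conclude with
  $\varphi-(\varphi\bmod P)=PQ$ and $\|P\|_1\le(1+\delta)^s$.
\end{proof}

It remains to bound the cost of an interpolation. We use Lagrange's formula on
a product tree \cite{BM74}, with the explicit weights available for a geometric
progression \cite{BS05}. Numerical interpolation at general nodes is treated in
\cite[\S3.1]{KS13}, but for our nodes a direct proof is short.

\begin{Lemma}
  \label{lem:interpolation}
  Let $y_0,\dots,y_{M-1}$ have modulus at most $1$, and let $b\ge1$. The
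  polynomial $h$ of degree less than $M$ with $h(z_j)=y_j$ can be computed with
  an error at most $2^{-b}$ in $\tO(M(M+b))$ bit operations, from $O(M+b)$
  digits of the $y_j$, of the $z_j$ and of $M$ powers of $q$.
\end{Lemma}
\begin{proof}
  Let $w_j=z_1\cdots z_j$, with $w_0=1$. Since $z_j-z_\ell=q^\ell z_{j-\ell}$
  for $\ell<j$, we have
  \[
    \lambda_j:=\prod_{\ell\ne j}(z_j-z_\ell)
    =q^{\binom j2}(-q^j)^{M-1-j}\,w_j\,w_{M-1-j}.
  \]
  Thus all the $\lambda_j$ are obtained with $O(M)$ multiplications.
  Lemma~\ref{lem:nodes} and $M^j/j!\le e^M$ give $|w_j|\ge20^{-j}e^{-M}$, so
  $|\lambda_j|\ge(20e^2)^{-M}\ge\sigma:=2^{-8M}$. The numbers
  $c_j=\sigma y_j/\lambda_j$ then have modulus at most $1$. By Lagrange's
  formula, $\sigma h$ is the coefficient of $T$ in
  \begin{equation}
    \label{eq:lagrange}
    \prod_{j=0}^{M-1}(X-z_j+c_jT)\bmod T^2.
  \end{equation}
  We compute this product along a balanced binary tree.

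  Let the errors on the data and the rounding errors be at most
  $\varepsilon=2^{-21M-b}$, and recall that $M\ge4$. Each $\lambda_j$ is a
  product of $M$ numbers of modulus at most $1$. By Lemma~\ref{lem:product},
  its computed value $\widehat\lambda_j$ has an error at most
  $4M\varepsilon\le\sigma/2$. If $\widehat y_j$ is the given approximation of
  $y_j$, then
  \[
    \Bigl|\frac{\sigma\widehat y_j}{\widehat\lambda_j}-c_j\Bigr|
    =\frac{|\sigma(\widehat y_j-y_j)-c_j(\widehat\lambda_j-\lambda_j)|}
          {|\widehat\lambda_j|}
    \le\frac{(8M+2)\varepsilon}\sigma.
  \]
  So each factor of \eqref{eq:lagrange} is known with an error at most
  $9M\varepsilon/\sigma\le1/(2M)$, and it has norm at most $3$. By
  Lemma~\ref{lem:product} again, the error on $h$ is at most
  $36M^23^M\varepsilon/\sigma^2\le2^{21M}\varepsilon=2^{-b}$.

  All the numbers have $O(M+b)$ bits. The tree has $O(\log M)$ levels, and the
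  degrees on a level add up to at most $M$. The cost follows from
  Proposition~\ref{pro:elementary}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

\paragraph{Correctness.}
Let $\varphi=f\circ a_{n,k}$ and $P=\prod_{j<M}(X-z_j)$. The nodes are
distinct, so by \eqref{eq:samples} the exact interpolant is
$h=\varphi\bmod P$. The computed interpolant $\widehat h$ satisfies
$\|h-\widehat h\|_1\le2^{-m-2}\le2^{-m}\|f\|_1$.

If $\tm=d$, then $h=\varphi$ has degree $\tm$, and
$\|\varphi-g_{n,k}\|_1\le\|h-\widehat h\|_1$. Otherwise $\tm+1=m$ and $M=2m$.
Take $R$ from Lemma~\ref{lem:growth}, and apply Lemma~\ref{lem:remainder} to
$X^m$ with $\delta=0$, then to $P$ with $\delta=1/5$. Since
$\bigl(\frac6{5R-1}\bigr)^2\le\frac1R$ for $R\ge2$, both
$\|\varphi-(\varphi\bmod X^m)\|_1$ and $\|\varphi-h\|_1$ are at most
$R^{-m}(R/2)^m\|f\|_1=2^{-m}\|f\|_1$. Truncation does not increase the norm,
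hence
\[
  \|\varphi-g_{n,k}\|_1\le
  \|\varphi-(\varphi\bmod X^m)\|_1+\|\varphi-h\|_1+\|h-\widehat h\|_1
  \le3\|f\|_12^{-m}.
\]

\paragraph{Complexity.}
There are $N=O(\log(2d))$ rings, so we may consider just one.\footnote{The
ceiling that defines $K_n$ is determined by $O(N)$ digits of $\pi$, because
$\pi^2$ has a finite irrationality measure \cite{RV96}.} We have $M\le2m$ and
$M\le4\tm$, so $L=8KM=O(d)$ by Lemma~\ref{lem:nodes}.
Lemma~\ref{lem:interpolation}, with $b=m+2$, asks for $O(m)$ digits of its
data. The nodes and the powers of $q$ cost $\tO(m+\log d)$ bit operations each.
The coefficients $f_\ell\gamma^\ell$ of $f(\gamma X)$ are obtained with $O(d)$
multiplications on $O(m+\log d)$ digits (Lemma~\ref{lem:product}), and then the
$v_j$ cost $\tO(dm)$ bit operations (Proposition~\ref{pro:fft}). As
$|v_j|\le\|f\|_1\le1$, Lemma~\ref{lem:interpolation} applies. The $K$
interpolations cost $\tO(KMm)=\tO(dm)$ bit operations and return coefficients
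of $O(m)$ bits. \qed

\section{Multipoint evaluation}
\label{sec:eval}

We first check that each disk contains its own sector of the ring. In
particular, the disks cover the unit disk.

\begin{Lemma}
  \label{lem:sector}
  Let $N\ge2$. If $r_n\le r\le r_{n+1}$ and $|\theta|\le\pi/K_n$, then
  $|re^{i\theta}-\gamma_n|\le\rho_n$.
\end{Lemma}
\begin{proof}
  We have
  \[
    |re^{i\theta}-\gamma_n|^2=(r-\gamma_n)^2+4r\gamma_n\sin^2(\theta/2)
    \le\tfrac49\rho_n^2+\pi^2r_{n+1}\gamma_n/K_n^2.
  \]
  For $n\ge1$, the last term is at most $\frac59\rho_n^2$ by the definition of
  $K_n$, since $\gamma_n\le r_{n+1}$. For $n=0$, it equals
  $\pi^2/128<10/128=\frac59\rho_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
  Assume \eqref{eq:scale}, and compute an $(m+3)$-hyperbolic approximation of
  $f$. Its pieces have degree at most $s=\min(m+2,d)$ and norm $2^{O(m)}$, and
  there are $O(d/s)$ of them by Lemma~\ref{lem:nodes}.

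  For each input point $x$, compute $r,t\in[0,1]$ with $O(m+\log d)$ digits
  such that $x'=re^{2\pi it}$ is within $2^{-m-2}/d$ of $x$. This costs
  $\tO(m+\log d)$ bit operations. Since $|f'|\le d\|f\|_1$ on the unit disk, we
  have $|f(x)-f(x')|\le2^{-m-2}\|f\|_1$. Choose $n$ with $r_n\le r\le r_{n+1}$,
  and let $k$ be an integer nearest to $K_nt$, reduced modulo $K_n$. By
  Lemma~\ref{lem:sector}, the point $z=a_{n,k}^{-1}(x')$ lies in the closed
  unit disk, so $|f(x')-g_{n,k}(z)|\le3\cdot2^{-m-3}\|f\|_1$. We return
  $g_{n,k}(z)$ with an error at most $2^{-m-4}\le2^{-m-2}\|f\|_1$. The three
  errors add up to at most $\frac78\|f\|_12^{-m}$.

  To compute these values, sort the points by $(n,k)$ and split those of each
  disk into groups of $s$ points, padding the last group. This makes $O(d/s)$
  groups. Proposition~\ref{pro:classical} handles each group in $\tO(sm)$ bit
  operations. It needs $\tO(m)$ digits of each $z$, which cost $\tO(m+\log d)$
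  bit operations per point. The total is $\tO(dm)$.
\end{proof}

\end{document}
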